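\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the best possible acceleration of dual smoothing with a fixed prox-center under a H\"older condition on the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} In this article we ask how fast $f(x)+g(Ax)$ can be minimized when $f$ is accessed as in the double smoothing technique, namely through the Fenchel dual smoothed by the term $\frac{\rho}{2}\|x\|^2$. The parameter $\rho$ may vary freely, while the prox-center stays fixed. For smooth and strongly convex $g$, Bo\c t and Hendrich obtained a linear rate provided that $f$ is strongly convex. We assume instead that the sum is strongly convex near the solution, and that $g$ and, near the solution, $f$ have $\alpha$-H\"older continuous Hessians. Nondifferentiability across an active affine subspace is allowed under strict complementarity. For $0<\alpha<1$ we give a multilevel method which reaches accuracy $\epsilon$ with $O\big(\epsilon^{-\frac{1-\alpha}{4(1+\alpha)}}\big)$ oracle calls. We prove that this order is optimal, even among randomized methods, when the dimension is unrestricted and the constant describing the class is large enough. For $\alpha=1$ the method needs only $O\big(\ln^{5/2}(\frac1\epsilon)\ln\ln(\frac1\epsilon)\big)$ calls. Within the H\"older scale, a Lipschitz continuous Hessian is therefore exactly what a polylogarithmic rate requires.

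\section{Introduction}

In this paper we study the limits of the double smoothing approach to convex optimization problems of the form
\[
(P)\qquad \inf_{x\in\h}F(x),\qquad F(x):=f(x)+g(Ax),
\]
where $\h$ is a Hilbert space, $f$ has a bounded effective domain, $g$ is strongly convex on $\R^m$ and $A:\h\to\R^m$ is linear and continuous. The approach is due to Devolder, Glineur and Nesterov \cite{DGN} and builds on \cite{Nes05}. One adds $\frac\rho2\|x\|^2$ to $f$, which makes the Fenchel dual objective differentiable, regularizes the latter once more if necessary, and applies a fast gradient method. Bo\c t and Hendrich \cite{BH} showed that $(P)$ is solved in this way in $O(\epsilon^{-1}\ln\frac1\epsilon)$ iterations. Their bound drops to $O(\epsilon^{-1/2}\ln\frac1\epsilon)$ if $\nabla g$ is Lipschitz continuous, and to $O(\ln\frac1\epsilon)$ if in addition $f$ is strongly convex.

The last hypothesis looks stronger than necessary. Since $g$ already supplies curvature in the directions seen by $A$, one would like to ask only that the \emph{sum} $F$ be strongly convex. This is enough for the proximal gradient method to converge linearly. Our aim is to find out what it yields for methods which, like the one in \cite{BH}, learn about $f$ only by evaluating smoothed dual objectives. We let such a method choose a new value of $\rho$ at every step and process the results in any way.

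The answer turns out to be governed by the continuity of the Hessian. Suppose that $g$ is smooth, that $F$ is strongly convex near the solution and that the Hessians are H\"older continuous with exponent $\alpha$, in the sense of Section~\ref{sec:prelim}. For $0<\alpha<1$, and for a sufficiently large constant in these assumptions, we prove that the dimension-free number of evaluations needed is
\begin{equation}\label{eq:main}
\Theta\Big(\epsilon^{-\frac{1-\alpha}{4(1+\alpha)}}\Big)
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Hence the linear rate of \cite{BH} does not extend to strongly convex sums, whatever the choice of smoothing parameters, of the dual solver or of the primal recovery. For $\alpha=1$, on the other hand, it extends up to a power of the logarithm.

The closest earlier work is that of Bach \cite{Bach}, who applied Richardson extrapolation in the smoothing parameter. Extrapolation reduces the bias, but each smoothed problem is still solved at a cost of order $\rho^{-1/2}$. In our setting this gives $O\big(\epsilon^{-\frac{1}{4(1+\alpha)}}\ln\frac1\epsilon\big)$ evaluations (Remark~\ref{rem:baseline}). Our method improves this exponent for every $\alpha\in(0,1]$. For Lipschitz continuous Hessians it replaces $\epsilon^{-1/8}$ by a polylogarithmic factor. Homotopy smoothing \cite{XYLY} uses larger values of $\rho$ to produce starting points, whereas we return to them repeatedly in order to compute corrections. The schemes in \cite{BCG,WYLN} move the prox-center and thus lie outside our model. The lower bounds in \cite{Nem92,OX,WS} are stated for matrix-vector, gradient or unrestricted proximal oracles. They do not detect the obstruction behind \eqref{eq:main}, since our hard problems are well conditioned and are solved at a linear rate with such oracles (Remark~\ref{rem:ista}).

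We use several known ideas. The method is modeled on nonlinear and full multigrid \cite{Brandt,Hack}, with smoothing parameters in place of grids. Its inner solver is the recursive regularization of \cite{AZ,LOZ}. The lower bound ends with a chain of the classical tridiagonal type \cite{Nes04}, hidden by random rotations in the spirit of \cite{WS,SER}. Its main new ingredient is a convex function for which a smoothed dual evaluation, with \emph{any} value of $\rho$, reveals no more than one product with a hidden matrix.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the problem class and the oracle. In Section~\ref{sec:upper} we develop the multilevel method and recover an approximate primal solution. Section~\ref{sec:lower} contains the example which shows that its rate is optimal for $\alpha<1$.

\section{Preliminaries on the smoothed dual and the oracle model}\label{sec:prelim}

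We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm in $\h$, in $\R^m$ and in their product. Linear and multilinear maps carry the operator norm, $\preceq$ is the usual order of self-adjoint operators, and $\Proj_E$ is the projection onto a closed affine subspace $E$. The conjugate of $g$ is $g^*$, and $v(P)$ is the optimal objective value of $(P)$.

Let $\alpha\in(0,1]$ and $M\geq1$. We denote by $\K(\alpha,M)$ the class of problems $(P)$, in spaces of any dimension, which fulfill the following \textit{standing assumptions}.
\begin{itemize}
\item[(A1)] The function $f$ is proper, convex and lower semicontinuous, $\|x\|\le M$ on $\dom f$, and $\|A\|\le M$.
\item[(A2)] The function $g:\R^m\to\R$ is twice differentiable with $\|\nabla g(0)\|\le M$ and $M^{-1}I\preceq\nabla^2g\preceq MI$. Its Hessian is $\alpha$-H\"older continuous with constant $M$.
\item[(A3)] There are an optimal solution $x^*$ and a closed affine subspace $E\ni x^*$ such that, with $U$ the open ball of radius $1/M$ around $x^*$,
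\begin{equation}\label{eq:sharp}
F(x)\ge F(\Proj_Ex)+M^{-1}\|x-\Proj_Ex\|\quad\forall x\in U.
\end{equation}
The restriction of $f$ to $E\cap U$ is finite and twice differentiable. Its Hessian is bounded by $M$ and $\alpha$-H\"older continuous with constant $M$. The restriction of $F$ to $E\cap U$ is $M^{-1}$-strongly convex.
\end{itemize}

\begin{remark}
If $f$ is smooth near $x^*$, one takes $E=\h$ and \eqref{eq:sharp} is void. This will be the case in Section~\ref{sec:lower}. In general \eqref{eq:sharp} is a quantitative form of strict complementarity (cf.\ \cite{Lewis}), which admits $\ell_1$ terms and box constraints that are active at $x^*$. No modulus of strong convexity is assumed for $f$.
\end{remark}

For $\rho\ge0$ and $p\in\R^m$ let
\begin{equation}\label{eq:oracle}
x_\rho(p)\in\argmin_{x\in\h}\Big\{f(x)+\frac\rho2\|x\|^2-\ip{p}{Ax}\Big\}
\end{equation}
and consider the smoothed dual objective
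\[
\theta_\rho(p):=\ip{p}{Ax_\rho(p)}-f(x_\rho(p))-\frac\rho2\|x_\rho(p)\|^2+g^*(-p).
\]
For $0<\rho\le 1$ the minimizer in \eqref{eq:oracle} is unique and $\theta_\rho$ is convex and differentiable. Its gradient
\begin{equation}\label{eq:grad}
\nabla\theta_\rho(p)=Ax_\rho(p)-\nabla g^*(-p)
\end{equation}
is Lipschitz continuous with constant $\|A\|^2/\rho+M\le L(\rho):=2M^2/\rho$ (see \cite[Subsection 3.1]{BH}).

A \textit{smoothing method} knows $\alpha$, $M$, $A$ and $g$. It learns about $f$ only through \textit{oracle calls}: it submits a pair $(\rho,p)\in[0,+\infty)\times\R^m$ and receives $x_\rho(p)$ and $f(x_\rho(p))$ exactly. Finally it returns a point $\bar x\in\h$. The queries and $\bar x$ may be arbitrary measurable functions of the earlier answers and of a random seed. In particular, no linear span condition is imposed. All variants of the algorithm in \cite{BH} are smoothing methods, and they remain so when combined with continuation in $\rho$, averaging or extrapolation.

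\section{The multilevel smoothing approach}\label{sec:upper}

In this section $(P)$ belongs to $\K(\alpha,M)$, and $C,C_1,C_2,K$ denote positive constants which depend only on $M$.

\subsection{First smoothing: comparing different parameters}

The Lipschitz constant of $\nabla\theta_\rho$ may blow up as $\rho$ tends to $0$. We show that the \emph{inverse} of this map nevertheless depends regularly on $\rho$. Let
\[
r:=\frac1{20M^4},\qquad V:=\{(\rho,z)\in\R\times\R^m:\ 0\le\rho\le r,\ \|z\|\le r\}
\]
and $F_{\rho,z}(x):=f(x)+\frac\rho2\|x\|^2+g(Ax-z)$.

\begin{proposition}\label{prop:path}
For $(\rho,z)\in V$ the function $F_{\rho,z}$ has a unique minimizer $x(\rho,z)$, which lies in $E\cap U$. Put
\[
p(\rho,z):=-\nabla g(Ax(\rho,z)-z),\qquad Z(\rho,z):=(x(\rho,z),p(\rho,z)).
\]
Then $Z$ is differentiable on $V$, and its derivative is bounded by $C$ and $\alpha$-H\"older continuous with constant $C$. For $(\rho,z)\in V$ with $\rho>0$ and for $p\in\R^m$ it holds
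\begin{equation}\label{eq:inverse}
\nabla\theta_\rho(p)=z\ \Longleftrightarrow\ p=p(\rho,z)\ \Longleftrightarrow\ (x_\rho(p),p)=Z(\rho,z).
\end{equation}
\end{proposition}

\begin{proof}
The function $F_{\rho,z}$ is the sum of $F$ and of $x\mapsto\frac\rho2\|x\|^2+g(Ax-z)-g(Ax)$. On $U$ the gradient of the second summand has norm at most $3M^2r<\frac1{4M^2}$. Since $F(x)\ge F(x^*)+\frac1{2M}\|x-x^*\|^2$ on $E\cap U$, we get $F_{\rho,z}(x)>F_{\rho,z}(x^*)$ for all $x\in E$ with $\|x-x^*\|=\frac1{2M}$. Thus $F_{\rho,z}$ attains its minimum over $E$ inside $U$. By \eqref{eq:sharp} we also have $F_{\rho,z}(x)>F_{\rho,z}(\Proj_Ex)$ for $x\in U\setminus E$. This minimum is therefore local in $\h$, hence global.

Let $T:=E-x^*$ and let $A_T$ be the restriction of $A$ to $T$. By (A2), $\nabla^2g(Ax-z)\succeq M^{-2}\nabla^2g(Ax)$. The Hessian of $F_{\rho,z}$ on $E\cap U$ consequently fulfills
\[
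H:=\nabla^2(f|_E)(x)+\rho I+A_T^*\nabla^2g(Ax-z)A_T\succeq M^{-3}I.
\]
This gives uniqueness. By the implicit function theorem, the derivative of $Z$ in the direction $(\dot\rho,\dot z)$ is
\[
\dot x=H^{-1}\big(A_T^*\nabla^2g(Ax-z)\dot z-\dot\rho\,\Proj_Tx\big),\qquad
\dot p=-\nabla^2g(Ax-z)(A\dot x-\dot z).
\]
All factors are bounded, so $Z$ is Lipschitz continuous on the convex set $V$. By (A2) and (A3), all factors are then $\alpha$-H\"older continuous in $(\rho,z)$, and so are their products.

In view of \eqref{eq:grad}, each statement in \eqref{eq:inverse} says that some $x$ satisfies $A^*p-\rho x\in\partial f(x)$ and $-p=\nabla g(Ax-z)$.
\end{proof}

We record two consequences. Since $x(0,0)=x^*$, the first one describes the bias:
\begin{equation}\label{eq:taylor}
\|Z(\rho,0)-Z(0,0)-\rho\,\partial_\rho Z(0,0)\|\le C\rho^{1+\alpha}\quad\forall\rho\in[0,r].
\end{equation}
For the second one we introduce the \textit{levels} $\rho_j:=2^{-j}r$, $j\ge0$, and the increments
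\[
\Delta_j(t,w):=Z(\rho_j,t)-Z(\rho_j,t-w),\qquad\Delta_{-1}:=0.
\]
There is $K\ge1$ such that for all $j\ge0$
\begin{equation}\label{eq:twolevel}
\|\Delta_j(t,w)-\Delta_{j-1}(t',w)\|\le K\rho_j^\alpha\|w\|
\quad\text{if }\|t\|\le\frac{\rho_j}2,\ \|t'\|\le\rho_j,\ \|w\|\le\frac{\rho_j}3 .
\end{equation}
Indeed, for $j\ge1$ the difference equals
\[
\int_0^1\big(\partial_zZ(\rho_j,t-\sigma w)-\partial_zZ(\rho_{j-1},t'-\sigma w)\big)w\,d\sigma,
\]
where both arguments lie in $V$ and are at most $3\rho_j$ apart. For $j=0$ one uses the Lipschitz continuity of $Z$ and $\rho_0^\alpha\ge r$.

\subsection{Second smoothing: making the gradient small}

On each level we need to reduce the gradient while hardly increasing the distance to the minimizer. This is achieved by iterating the second smoothing, as in \cite{AZ,LOZ}. We include the proof, because the constant in the distance estimate matters here.

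\begin{proposition}\label{prop:reg}
Let $h:\R^m\to\R$ be convex with $L$-Lipschitz continuous gradient and with a minimizer $\hat p$. Let $q\in\R^m$, $0<\kappa\le L$ and $0<\eta\le\frac18$. With $O\big(\sqrt{L/\kappa}\,\ln\frac1\eta\big)$ evaluations of $\nabla h$ one can compute a point $p=\Reg(h,q,\kappa,\eta)$ such that
\[
\|\nabla h(p)\|\le\kappa\|q-\hat p\|\quad\text{and}\quad\|p-\hat p\|\le(1+2\eta)\|q-\hat p\|.
\]
\end{proposition}

\begin{proof}
Let $\sigma_i:=4^i\kappa/11$ and let $l$ be the first index with $\sigma_l\ge L$. Start from $h_0:=h$, $q_0:=q$ and $\hat p_0:=\hat p$. For $i=1,\dots,l$ let $\hat p_i$ be the minimizer of $h_i:=h_{i-1}+\frac{\sigma_i}2\|\cdot-q_{i-1}\|^2$, and compute $q_i$ with
\[
\|q_i-\hat p_i\|\le\eta\|q_{i-1}-\hat p_i\|.
\]
The function $h_i$ is $\sigma_i$-strongly convex with $7L$-Lipschitz continuous gradient. After $k$ steps of the fast gradient method its value exceeds the minimum by at most $14L/(k+1)^2$ times the squared initial distance to $\hat p_i$ (see \cite[Theorem 4.4]{BT}). Hence $O(\sqrt{L/\sigma_i})$ steps halve this distance. Restarting $\lceil\log_2\frac1\eta\rceil$ times and summing over $i$ gives the stated cost.

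Put $e_i:=\|q_i-\hat p_i\|$. The proximal point mapping of $h_{i-1}$ is firmly nonexpansive and fixes $\hat p_{i-1}$, so
\[
\|\hat p_i-\hat p_{i-1}\|^2+\|\hat p_i-q_{i-1}\|^2\le e_{i-1}^2.
\]
It follows that $e_i\le\eta^ie_0$ and $\|q_l-\hat p\|\le\sum_{i=0}^le_i\le(1+2\eta)e_0$. In the same way, $\|\hat p_l-q_{i-1}\|\le\frac87\,8^{1-i}e_0$. As $\nabla h(\hat p_l)=-\sum_{i=1}^l\sigma_i(\hat p_l-q_{i-1})$, we obtain
\[
\|\nabla h(q_l)\|\le\sigma_le_l+\frac87\sum_{i=1}^l\sigma_i8^{1-i}e_0\le\Big(1+\frac{64}7\Big)\frac\kappa{11}e_0\le\kappa e_0.
\]
Thus $p:=q_l$ has both properties.
\end{proof}

\subsection{A cycle through the levels}

We call $q_j\in\R^m$ an \textit{anchor} of level $j$ if $z_j:=\nabla\theta_{\rho_j}(q_j)$ fulfills $\|z_j\|\le\rho_j/3$. We also write $Y_j(p):=(x_{\rho_j}(p),p)$, a pair which is available after one oracle call.

The following cycle approximates $Z(\rho_J,0)$. Each level reduces the residual only until, by \eqref{eq:twolevel}, the next coarser level can take it over. Let anchors $q_0,\dots,q_{J-1}$, a starting point $q$ and tolerances $\eta_0,\dots,\eta_J\in(0,\frac18]$ be given, and put $\kappa_j:=\eta_j/(K\rho_j^\alpha)\le L(\rho_j)$.
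\begin{equation}\label{eq:cycle}
\begin{array}{rl}
\text{Init.:}&\text{Set } q_J:=q \text{ and } t_J:=0.\\[2pt]
\text{For } j=J,\dots,0:&\text{Set } p_j:=\Reg(\theta_{\rho_j}-\ip{t_j}{\cdot},\,q_j,\,\kappa_j,\,\eta_j).\\[2pt]
&\text{Set } w_j:=t_j-\nabla\theta_{\rho_j}(p_j) \text{ and, if } j\ge1,\ t_{j-1}:=z_{j-1}+w_j.\\[2pt]
\text{Output:}&\widehat Z_J:=Y_J(p_J)+\sum_{j=0}^{J-1}\big(Y_j(p_j)-Y_j(q_j)\big).
\end{array}
\end{equation}
According to Proposition~\ref{prop:reg}, the number of oracle calls in \eqref{eq:cycle} is at most
\begin{equation}\label{eq:cost}
C\sum_{j=0}^J\rho_j^{-\frac{1-\alpha}2}\,\eta_j^{-\frac12}\ln\frac1{\eta_j}.
\end{equation}

\begin{proposition}\label{prop:cycle}
Let $\sum_{j=0}^J\eta_j\le\eta\le\frac18$ and $\eta\|q-p(\rho_J,0)\|\le\frac16\rho_J^{1+\alpha}$. Then $p_J$ is an anchor of level $J$, the first component of $\widehat Z_J$ lies in $E$, and
\begin{equation}\label{eq:cycleerror}
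\|\widehat Z_J-Z(\rho_J,0)\|\le\rho_J^{1+\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
Let $d:=\|q-p(\rho_J,0)\|$. We show by downward induction on $j$ that
\[
\|t_j\|\le\frac{\rho_j}2\quad\text{and}\quad d_j:=\|q_j-p(\rho_j,t_j)\|\le d\prod_{i=j+1}^J(1+3\eta_i)\le2d.
\]
This is clear for $j=J$, so assume it for some $j$. By \eqref{eq:inverse}, the point $p(\rho_j,t_j)$ minimizes $\theta_{\rho_j}-\ip{t_j}{\cdot}$. Proposition~\ref{prop:reg} yields
\[
\|w_j\|\le\kappa_jd_j\le2\eta d\rho_j^{-\alpha}\le\rho_j/3 .
\]
Consequently $Y_j(p_j)=Z(\rho_j,t_j-w_j)$ and, for $j\ge1$, $\|t_{j-1}\|\le\rho_j=\rho_{j-1}/2$. From \eqref{eq:twolevel} we get
\begin{equation}\label{eq:defect}
\|\Delta_j(t_j,w_j)-\Delta_{j-1}(t_{j-1},w_j)\|\le\eta_jd_j,
\end{equation}
where the second term is absent for $j=0$. The second component of $\Delta_j(t_j,w_j)$ is $p(\rho_j,t_j)-p_j$, and its norm is at most $(1+2\eta_j)d_j$. For $j\geq 1$ the second component of $\Delta_{j-1}(t_{j-1},w_j)$ is $p(\rho_{j-1},t_{j-1})-q_{j-1}$. Hence $d_{j-1}\le(1+3\eta_j)d_j$, which completes the induction.

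Since $\nabla\theta_{\rho_J}(p_J)=-w_J$, the point $p_J$ is an anchor. The output is an affine combination of values of $Z$, so its first component lies in $E$. Finally,
\begin{align*}
Z(\rho_J,0)-Y_J(p_J)&=\Delta_J(t_J,w_J),\\
Y_j(p_j)-Y_j(q_j)&=\Delta_j(t_j,w_{j+1})-\Delta_j(t_j,w_j)\quad\forall j<J.
\end{align*}
Therefore $Z(\rho_J,0)-\widehat Z_J$ is the sum over $j=0,\dots,J$ of the differences in \eqref{eq:defect}. Its norm is at most $2\eta d\le\rho_J^{1+\alpha}$.
\end{proof}

\subsection{Constructing an approximate primal solution}

We run the cycle for $J=0,1,2,\dots$, keep its point $p_J$ as the anchor of level $J$ in all later cycles, and write $\widehat Z_J=(\widehat x_J,\widehat p_J)$. The starting points are
\[
q:=0\ \text{ for } J\le1\quad\text{and}\quad q:=\tfrac32\widehat p_{J-1}-\tfrac12\widehat p_{J-2}\ \text{ for }J\ge2 .
\]
The second formula is exact for affine functions of $\rho$. Moreover, $\|p(\rho,0)\|\le M+M^3$. If \eqref{eq:cycleerror} holds for the earlier cycles, then \eqref{eq:taylor} gives in both cases
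\[
\|q-p(\rho_J,0)\|\le C_1\rho_J^{1+\alpha},
\]
with $C_1$ independent of the tolerances. We fix $\eta:=\min\{\frac18,\frac1{6C_1}\}$. By induction, Proposition~\ref{prop:cycle} applies to every cycle, as long as the tolerances of each cycle add up to at most $\eta$.

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1]$, $M\ge1$ and $0<\epsilon\le\frac1{20}$. There is a deterministic smoothing method which returns, for every problem in $\K(\alpha,M)$, a point $\bar x$ with $F(\bar x)-v(P)\le\epsilon$. Its number of oracle calls is
\[
O\Big(\epsilon^{-\frac{1-\alpha}{4(1+\alpha)}}\Big)\ \text{ if }\alpha<1
\qquad\text{and}\qquad
O\Big(\ln^{5/2}\Big(\frac1\epsilon\Big)\ln\ln\Big(\frac1\epsilon\Big)\Big)\ \text{ if }\alpha=1,
\]
with constants depending only on $\alpha$ and $M$.
\end{theorem}

\begin{proof}
After cycle $J\ge1$ the point $\bar x:=2\widehat x_J-\widehat x_{J-1}$ lies in $E$. By \eqref{eq:taylor} and \eqref{eq:cycleerror} it fulfills $\|\bar x-x^*\|\le C_2\rho_J^{1+\alpha}$. We stop at the first $J\ge 1$ for which the right-hand side is at most $\sqrt{\epsilon/M^3}$. Then $\bar x\in E\cap U$. On this set the Hessian of $F$ is bounded by $2M^3$, so $F(\bar x)-v(P)\le\epsilon$. The last level satisfies $\rho_J^{-1}=O\big(\epsilon^{-\frac1{2(1+\alpha)}}\big)$ and $J=O(\ln\frac1\epsilon)$.

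For $\alpha<1$ we take $\eta_j:=\frac{\eta}{2(J-j+1)^2}$ in cycle $J$. Since $\rho_j=2^{J-j}\rho_J$, the sum \eqref{eq:cost} is $O\big(\rho_J^{-(1-\alpha)/2}\big)$. These bounds grow geometrically with $J$, so the last one dominates their sum. For $\alpha=1$ we take $\eta_j:=\frac\eta{J+1}$. Then \eqref{eq:cost} is $O\big((J+1)^{3/2}\ln(J+2)\big)$, and we sum over the cycles.
\end{proof}

\begin{remark}\label{rem:baseline}
Proposition~\ref{prop:path} also gives the rates of two simpler strategies. The function $\theta_\rho$ is $M^{-1}$-strongly convex, so the fast gradient scheme used in \cite{BH} reaches $\|\nabla\theta_\rho(p)\|\le\rho^2$ in $O(\rho^{-1/2}\ln\frac1\rho)$ steps. Then $x_\rho(p)$ is within $O(\rho)$ of $x^*$, and $\rho\sim\sqrt\epsilon$ leads to $O(\epsilon^{-1/4}\ln\frac1\epsilon)$ calls. Extrapolating from $\rho$ and $2\rho$ as in \cite{Bach} reduces the distance to $O(\rho^{1+\alpha})$ and leads to $O\big(\epsilon^{-\frac1{4(1+\alpha)}}\ln\frac1\epsilon\big)$ calls. The factor $1-\alpha$ in \eqref{eq:main} is gained by the cycle.
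\end{remark}

\section{An example showing that the rate is optimal}\label{sec:lower}

In this section $\alpha\in(0,1)$ is fixed. All constants, including those in the $O$-notation, depend only on $\alpha$. We take $\h=\R\times\R^m$ with elements $x=(u,y)$, and we put $Ax:=y$ and $e:=(1,0)$.

For a quadratic function $f$ the oracle would deliver resolvents of the Hessian with arbitrary shifts $\rho$. We prevent this by letting $f$ depend on $u$ only through $\|x\|$. The optimality condition in the variable $u$ then forces the radial part of $\nabla f$ to cancel the term $\rho x$ exactly.

\subsection{The objective function}

Let $0<\tau\le\frac12$ and let $S$ be a symmetric $m\times m$ matrix with $0\preceq S\preceq4I$. For $a>0$ define
\[
G(a):=\frac{I}{a+\tau^\alpha}+\frac Sa,\qquad Q(a):=G(a)^{-1},\qquad W(a):=\diag\big(2a^\alpha,Q(a)\big).
\]
To an eigenvalue $\lambda\in[0,4]$ of $S$ corresponds the eigenvalue
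\[
\frac1{1+\lambda}\Big(a+(\tau^\alpha-\gamma)\frac a{a+\gamma}\Big),\qquad\gamma:=\frac{\lambda\tau^\alpha}{1+\lambda},
\]
of $Q(a)$. The eigenvectors do not depend on $a$. Differentiating this expression and $2a^\alpha$, we obtain for all $a>0$
\begin{equation}\label{eq:Q}
\tfrac a5I\preceq Q(a)\preceq(a+\tau^\alpha)I,\qquad Q'(a)\succeq\tfrac15I
\end{equation}
and
\begin{equation}\label{eq:W}
0\preceq W'\preceq\frac Wa,\qquad0\preceq-W''\preceq\frac{2W'}a,\qquad0\preceq W'''\preceq\frac{6W'}{a^2}.
\end{equation}
In particular, $\|W(a)\|\le2a^\alpha$ for $\tau\le a\le1$.

With $\nu:=10^{-4}\alpha$ we set, for $\xi=(s,y)\in\R\times\R^m$,
\[
\Psi(a,\xi):=\frac12\ip{\xi}{W(a)\xi}+\nu\Big(\frac{\tau^2a^\alpha}\alpha-\frac{a^{2+\alpha}}{2+\alpha}\Big),\qquad\psi(\xi):=\max_{a>0}\Psi(a,\xi).
\]
One has $\partial_a^2\Psi\le-\nu a^\alpha$. Moreover, $\partial_a\Psi$ is positive for $a<\tau$ and negative for large $a$. The maximum is thus attained at a unique point $a=a(\xi)$, which depends smoothly on $\xi$ and is characterized by
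\begin{equation}\label{eq:a}
\ip{\xi}{W'(a)\xi}=2\alpha a^{\alpha-1}s^2+\ip{y}{Q'(a)y}=2\nu a^{\alpha-1}(a^2-\tau^2).
\end{equation}
On the ball $\Omega:=\{\xi:\|\xi\|^2<\nu/2\}$ we have $\partial_a\Psi(1,\xi)\le\|\xi\|^2-\frac34\nu<0$. Together with \eqref{eq:a} this gives
\begin{equation}\label{eq:abounds}
\max\{\tau,100|s|\}\le a(\xi)\le1\quad\forall\xi\in\Omega.
\end{equation}

Let $B\subseteq\h$ be the closed ball of radius $r_1:=\sqrt\nu/3$ around $e$. For $x=(u,y)\in B$ and $s:=1-\|x\|$ we have $(s,y)\in\Omega$. We define
\[
\varphi_S(x):=\tfrac12s^2+\psi(s,y).
\]
This function is smooth near $B$. With $a=a(s,y)$, its gradient is
\begin{equation}\label{eq:gradphi}
\nabla\varphi_S(x)=-(1+2a^\alpha)\,s\,\frac x{\|x\|}+\big(0,Q(a)y\big).
\end{equation}

\begin{proposition}\label{prop:phi}
There are constants $C,c_0,\tau_0>0$ and $r_0\in(0,r_1/2)$ such that, for all $m$, all $S$ as above and all $\tau\le\tau_0$, the following holds.
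\begin{itemize}
\item[(i)] On $B$ the Hessian $\nabla^2\varphi_S$ is bounded by $C$ and $\alpha$-H\"older continuous with constant $C$.
\item[(ii)] On $B$ it is positive definite and $\nabla^2\varphi_S+A^*A\succeq\frac13I$.
\item[(iii)] One has $\varphi_S>c_0$ on the boundary of $B$, and $\varphi_S(x)<c_0$ for $\|x-e\|\le2r_0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\xi\in\Omega$ and $a=a(\xi)$. By \eqref{eq:a} we have $\ip{\xi}{W'\xi}\le a^{1+\alpha}$, and by \eqref{eq:W} we have $\|W'\|\le2a^{\alpha-1}$. Hence $\|W'\xi\|^2\le2a^{2\alpha}$. As the matrices in \eqref{eq:W} commute, we also get
\[
\|W''\xi\|\le3a^{\alpha-1},\qquad|\ip{\xi}{W''\xi}|\le2a^\alpha,\qquad|\ip{\xi}{W'''\xi}|\le6a^{\alpha-1}.
\]
Since $\tau\le a$, it follows that at $(a,\xi)$ the second derivative of $\Psi$ has norm $O(a^\alpha)$ and the third derivative has norm $O(a^{\alpha-1})$. Denoting partial derivatives by subscripts, we have
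\[
\nabla a=-\frac{\Psi_{a\xi}}{\Psi_{aa}},\qquad\nabla^2\psi=\Psi_{\xi\xi}-\frac{\Psi_{a\xi}\Psi_{a\xi}^T}{\Psi_{aa}},\qquad|\Psi_{aa}|\ge\nu a^\alpha .
\]
Differentiating the middle formula once more, we find a constant $C_0$ with
\[
\|\nabla a\|\le C_0,\qquad\|\nabla^2\psi\|\le C_0a^\alpha,\qquad\|\nabla^3\psi\|\le C_0a^{\alpha-1}\quad\text{on }\Omega.
\]
Let $\xi,\xi'\in\Omega$ be at distance $\delta>0$. If $a(\xi)\ge2C_0\delta$, then $a\ge C_0\delta$ on the segment between them, and we use the bound on $\nabla^3\psi$. Otherwise $a\le3C_0\delta$ at both points, and we use the bound on $\nabla^2\psi$. In either case $\|\nabla^2\psi(\xi)-\nabla^2\psi(\xi')\|=O(\delta^\alpha)$. As $\nabla\psi(0)=0$, the gradient of $\psi$ is bounded on $\Omega$, too. The first three derivatives of $x\mapsto(1-\|x\|,y)$ are bounded on $B$ by absolute constants, so (i) follows from the chain rule.

(ii) Fix $x\in B$ and freeze $a$ at its value in $x$. The function $x'\mapsto\frac12s'^2+\Psi(a,(s',y'))$, where $s'=1-\|x'\|$, lies below $\varphi_S$ and touches it at $x$. Its Hessian at $x$ is therefore a lower bound for $\nabla^2\varphi_S(x)$. Let $\bar e:=x/\|x\|$. By \eqref{eq:Q}, \eqref{eq:abounds} and $\|x\|\ge\frac34$,
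\begin{align*}
\nabla^2\varphi_S(x)&\succeq(1+2a^\alpha)\Big(\bar e\bar e^T-\frac s{\|x\|}(I-\bar e\bar e^T)\Big)+A^*Q(a)A\\
&\succeq\bar e\bar e^T+\frac a5A^*A-\frac a{25}I.
\end{align*}
Since $\|\bar e\bar e^T-ee^T\|=\|y\|/\|x\|\le\frac12$, we have $\bar e\bar e^T+A^*A=I+\bar e\bar e^T-ee^T\succeq\frac12I$. Thus $\nabla^2\varphi_S(x)\succeq(\frac a{10}-\frac a{25})I$ and $\nabla^2\varphi_S(x)+A^*A\succeq(\frac12-\frac1{25})I$.

(iii) We have $\psi\ge0$, and for $y\ne0$ the choice $a=\|y\|^2$ shows that $\psi(s,y)\ge\|y\|^4/20$. On the boundary of $B$ it holds $r_1\le|u-1|+\|y\|\le|s|+2\|y\|$. Therefore $\varphi_S\ge\frac1{20}(r_1/3)^4=:2c_0$ there. On the other hand, $\varphi_S(e)=\Psi(\tau,0)\le\tau^2$ and $\nabla\varphi_S(e)=0$. By (i), $\varphi_S(x)\le\tau^2+\frac C2\|x-e\|^2$ on $B$, which gives the second claim for small $\tau_0$ and $r_0$.
\end{proof}

For $\tau\le\tau_0$ we now define
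\[
f_S(x):=\begin{cases}\varphi_S(x),&\text{if }x\in B\text{ and }\varphi_S(x)\le c_0,\\ +\infty,&\text{otherwise.}\end{cases}
\]
This function is proper, strictly convex and lower semicontinuous. Its domain is a compact subset of the interior of $B$ and contains the ball of radius $2r_0$ around $e$.

\subsection{One oracle call reveals at most one matrix-vector product}

\begin{proposition}\label{prop:matvec}
Let $\rho\ge0$ and $p\in\R^m$, and let $S,\widetilde S$ be two matrices as above with $Sp=\widetilde Sp$. Then the oracles of $f_S$ and $f_{\widetilde S}$ give the same answer to the query $(\rho,p)$.
\end{proposition}

\begin{proof}
For both functions the problem \eqref{eq:oracle} has a unique solution. Let $x=(u,y)$ be the one for $f_S$. By Proposition~\ref{prop:phi}(iii), the constraint $x\in B$ is inactive and Slater's condition holds. Hence there is $\lambda\ge0$ with
\begin{equation}\label{eq:kkt}
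(1+\lambda)\nabla\varphi_S(x)+\rho x=(0,p),\qquad\varphi_S(x)\le c_0,\qquad\lambda(\varphi_S(x)-c_0)=0.
\end{equation}
By \eqref{eq:gradphi}, the left-hand side of the first equation is $(0,(1+\lambda)Q(a)y)$ plus a multiple of $x$. Its first coordinate vanishes and $u>0$, so this multiple is zero. With $p':=p/(1+\lambda)$ and $Q'=-QG'Q$ we obtain
\[
y=G(a)p',\qquad Q(a)y=p',\qquad\ip{y}{Q'(a)y}=-\ip{p'}{G'(a)p'}.
\]
The vectors $G(a)p'$ and $G'(a)p'$ do not change when $S$ is replaced by $\widetilde S$. Consequently, neither do $Q(a)y$ and $\ip{y}{Q'(a)y}$. The same number $a$ thus solves \eqref{eq:a} for $\widetilde S$, and $\varphi_{\widetilde S}$ has the same value and gradient at $x$ as $\varphi_S$. It follows that $(x,\lambda)$ satisfies \eqref{eq:kkt} for $\widetilde S$ as well, and these conditions are sufficient for optimality.
\end{proof}

\subsection{The hidden matrix and the optimal solution}\label{sub:solution}

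Let $N$ be the number of oracle calls allowed. We put
\[
n:=4N,\qquad d:=8N^2,\qquad m:=nd,\qquad\tau:=(8n^2)^{-\frac1{1-\alpha}},
\]
and assume $N$ so large that $\tau\le\tau_0$. From now on, subscripts on a vector $p\in\R^m$ denote its blocks $p_1,\dots,p_n\in\R^d$. For orthogonal $d\times d$ matrices $O_1,\dots,O_{n-1}$ we define the symmetric matrix $S$ by
\[
\ip{p}{Sp}=\sum_{j=1}^{n-1}\|p_{j+1}-O_jp_j\|^2 ,
\]
so that $0\preceq S\preceq4I$. Fix a unit vector $v_1\in\R^d$ and let $v_{j+1}:=O_jv_j$. On vectors of the form $(h_1v_1,\dots,h_nv_n)$ with $h\in\R^n$, the matrix $S$ acts as the Laplacian $S_0$ of a path, which is given by $\ip{h}{S_0h}=\sum_j(h_{j+1}-h_j)^2$.

We choose $g$ in such a way that $a=2\tau$ at the optimal solution. Let
\[
\kappa:=2\tau+\frac{2\tau}{2\tau+\tau^\alpha}\le4\tau^{1-\alpha}=\frac1{2n^2},
\]
and let $h$ solve $(\kappa I+S_0)h=(1,0,\dots,0)^T$. The equation at a smallest entry of $h$ shows that $h\ge0$. Summing the equations gives
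\[
\kappa\sum_{i=1}^nh_i=1\quad\text{and}\quad h_j-h_{j+1}=\kappa\sum_{i>j}h_i\in[0,1].
\]
Each entry of $h$ is thus within $n$ of the mean $\frac1{\kappa n}\ge2n$. In particular $h_j\ge n$, and any two entries differ by a factor of at most $3$. Therefore
\begin{equation}\label{eq:h}
h_j^2\ge\frac{\|h\|^2}{9n}\quad\forall j\qquad\text{and}\qquad\ip{h}{S_0h}\le n\le\frac{\|h\|^2}{n^2}.
\end{equation}

Put $p^*:=\beta(h_1v_1,\dots,h_nv_n)$ and $y^*:=G(2\tau)p^*$, where $\beta>0$ is determined by
\begin{equation}\label{eq:beta}
\ip{y^*}{Q'(2\tau)y^*}=\frac{\|p^*\|^2}{(2\tau+\tau^\alpha)^2}+\frac{\ip{p^*}{Sp^*}}{4\tau^2}=3\cdot2^\alpha\nu\tau^{1+\alpha}.
\end{equation}
The number $\beta$ does not depend on the matrices $O_j$. Neither do
\[
b:=y^*+p^*=\frac1{2\tau}(\kappa I+S)p^*=\frac\beta{2\tau}(v_1,0,\dots,0)\quad\text{and}\quad g(y):=\frac12\|y-b\|^2 .
\]
By \eqref{eq:h} and $n^{-2}=8\tau^{1-\alpha}$, the middle expression in \eqref{eq:beta} is at most $3\tau^{-1-\alpha}\|p^*\|^2$. By \eqref{eq:Q}, the left one is at least $\|y^*\|^2/5$. Hence
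\begin{equation}\label{eq:sizes}
\|p^*\|^2\ge\nu\tau^{2(1+\alpha)}\quad\text{and}\quad\|y^*\|^2\le30\nu\tau^{1+\alpha}.
\end{equation}

For large $N$ the point $x^*:=\big(\sqrt{1-\|y^*\|^2},\,y^*\big)$ is within $r_0$ of $e$, and $\|b\|\le3\|y^*\|\le1$. At $x^*$ we have $s=0$, and \eqref{eq:beta} says that $a=2\tau$ solves \eqref{eq:a}. By \eqref{eq:gradphi},
\[
\nabla\varphi_S(x^*)=(0,p^*)=-A^*\nabla g(Ax^*),
\]
so $x^*$ minimizes $F=f_S+g\circ A$. Proposition~\ref{prop:phi} shows that this problem belongs to $\K(\alpha,M_\alpha)$, with $E=\h$ and $M_\alpha:=\max\{3,C,1/r_0\}$. From the convexity of $f_S$ we further get
\begin{equation}\label{eq:growth}
F(x)-v(P)\ge\tfrac12\|Ax-y^*\|^2\quad\forall x\in\h.
\end{equation}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are constants $M_\alpha,N_\alpha,c_\alpha>0$ with the following property. Let $M\ge M_\alpha$ and $N\ge N_\alpha$. For every randomized smoothing method making at most $N$ oracle calls there is a problem in $\K(\alpha,M)$ on which its output satisfies
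\[
\Ex\big[F(\bar x)-v(P)\big]\ge c_\alpha N^{-\frac{4(1+\alpha)}{1-\alpha}}.
\]
In this problem $m=32N^3$, $\h=\R^{m+1}$, the operator $A$ deletes one coordinate, $g(y)=\frac12\|y-b\|^2$, and $F$ is $\frac13$-strongly convex.
\end{theorem}

\begin{proof}
The classes $\K(\alpha,M)$ increase with $M$, so we may use the problem of Subsection~\ref{sub:solution}. We draw $O_1,\dots,O_{n-1}$ independently from the Haar measure. By Fubini's theorem it suffices to bound the expected error of a deterministic method on this random problem. We may assume that the method makes exactly $N$ calls.

When the $k$-th query $(\rho,p)$ is made, we reveal the vectors $O_jp_j$ and $O_j^Tp_{j+1}$ successively for $j=n-1,n-2,\dots,1$. They determine $Sp$ and thus, by Proposition~\ref{prop:matvec}, the answer of the oracle. Let $X_j^k\subseteq\R^d$ be the span of the vectors $p_j$ and $O_j^Tp_{j+1}$ arising from the first $k$ queries, so that $\dim X_j^k\le2N$. What these queries reveal about $O_j$ is its restriction to $X_j^k$.

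At any moment of this process, conditionally on what has been revealed, the matrices $O_j$ are independent, and each is uniformly distributed among the orthogonal matrices having the revealed restriction. This follows by induction from the invariance of the Haar measure, because each step reveals the image of an already determined vector under a single $O_j$ or $O_j^T$.

Consider such a moment and an index $j\ge2$. Let $X$ be the subspace on which $O_{j-1}$ is known, and let $Y\subseteq\R^d$ be any subspace determined by the revealed vectors. Condition in addition on $O_1,\dots,O_{j-2}$, and hence on $v_{j-1}$. In the decomposition
\[
v_j=O_{j-1}\Proj_Xv_{j-1}+O_{j-1}\Proj_{X^\perp}v_{j-1}
\]
the first summand is then fixed. The second one is uniformly distributed on a centered sphere of radius at most $1$ in a subspace of dimension at least $d-2N\ge6N^2$. Consequently,
\begin{equation}\label{eq:haar}
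\Ex\|\Proj_Yv_j\|^2\le\Ex\|\Proj_Xv_{j-1}\|^2+\frac{\Ex\dim Y}{6N^2}.
\end{equation}

Put $\chi_j^k:=\Ex\|\Proj_{X_j^k}v_j\|^2$, so that $\chi_j^0=0$. By the chosen order, the space $X_j^k$ is determined at a moment when $O_{j-1}$ is known only on $X_{j-1}^{k-1}$. Thus \eqref{eq:haar} gives
\[
\chi_j^k\le\chi_{j-1}^{k-1}+\frac1{3N}\quad\text{for }2\le j\le n-1,\ 1\le k\le N,
\]
and therefore $\chi_j^N\le\frac13$ for $N+1\le j\le n-1$.

Let $\bar y:=A\bar x$, let $N+2\le j\le n$ and let $Y$ be the span of the block $\bar y_j$. Applying \eqref{eq:haar} at the end of the process, we get $\Ex\|\Proj_Yv_j\|^2\le\frac12$. As $y_j^*=-\beta h_jv_j$, it follows that
\[
\Ex\|\bar y_j-y_j^*\|^2\ge\beta^2h_j^2\big(1-\Ex\|\Proj_Yv_j\|^2\big)\overset{\eqref{eq:h}}{\ge}\frac{\|p^*\|^2}{18n}.
\]
There are at least $n/2$ such indices $j$. In conclusion,
\[
\Ex\big[F(\bar x)-v(P)\big]\overset{\eqref{eq:growth}}{\ge}\frac{\|p^*\|^2}{72}\overset{\eqref{eq:sizes}}{\ge}\frac\nu{72}\,\tau^{2(1+\alpha)}=\frac\nu{72}\,(128N^2)^{-\frac{2(1+\alpha)}{1-\alpha}}.\qedhere
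\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main} for every $\alpha\in(0,1)$ and $M\ge M_\alpha$.

\begin{remark}\label{rem:ista}
The difficulty of these problems is caused by the fixed prox-center. The proximal gradient step $x\mapsto x^+$ with step size $1$ solves \eqref{eq:oracle} for $\rho=1$ and $p=-\nabla g(Ax)$, with the quadratic term centered at $x$ instead of $0$. For $x\in\dom f$ it satisfies $F(x^+)\le F(x')+\frac12\|x'-x\|^2$ for all $x'$. Taking $x'=\frac34x+\frac14x^*$ and using the $\frac13$-strong convexity of $F$, we obtain
\[
F(x^+)-v(P)\le\tfrac34\big(F(x)-v(P)\big).
\]
The same problems are thus solved in $O(\ln\frac1\epsilon)$ steps once the center is allowed to move.
\end{remark}

\section{Conclusions}

We have examined how much of the linear rate of the double smoothing technique survives when, for a smooth and strongly convex $g$, strong convexity is assumed for the whole objective instead of for $f$. On the classes $\K(\alpha,M)$ with $\alpha<1$ and $M\ge M_\alpha$, smoothing with a fixed Euclidean prox-term has dimension-free complexity $\Theta\big(\epsilon^{-\frac{1-\alpha}{4(1+\alpha)}}\big)$, for deterministic and randomized methods alike. This order is attained by passing residuals from small smoothing parameters to larger ones. For Lipschitz continuous Hessians the same method has polylogarithmic complexity. The best power of the logarithm in that case remains open.

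\end{document}
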